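# Two Samples per Nat: The Exact Value of Pretraining in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained models are valued for the downstream data they save. We compute this saving exactly for two-layer diagonal linear networks, in sparse regression with $n\asymp s\log d$ samples. We first derive a deterministic limit for the gradient-flow trajectory from a general checkpoint, with polynomially small layer imbalance and correlated Gaussian design. In this limit, all irrelevant features together act as one Euclidean ball constraint. For isotropic designs the limit is explicit. Each checkpoint defines a code for supports, and the noiseless sample complexity of fine-tuning is twice the code length of the target, in nats.

We then solve pretraining and fine-tuning end to end. For tasks with a common signed support and equal coefficients, a fraction $\rho_0$ of the data needed to learn the source task saves exactly a fraction $\rho_0$ of the downstream data, although the pretrained predictor is asymptotically zero. Pretraining to convergence on the same data makes fine-tuning fail with any constant multiple of $s\log d$ samples. The saving becomes statistically optimal at low signal-to-noise ratio. At every finite signal-to-noise ratio, an efficient algorithm that improved on it would break the $2s\log(d/s)$ barrier of sparse regression.

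## 1 Introduction

Fine-tuning receives no source data and no description of the source task. Whatever it gains from pretraining must be read from the initial weights by gradient descent. Declèves, Boursier and Flammarion (2026), henceforth DBF, studied this mechanism in diagonal linear networks (DLNs). They showed that a network initialized at a sparse predictor pays the factor $\log d$ only for target coordinates that are missing from it or wrongly signed.

Their pretrained predictor is given rather than trained, and every inactive coordinate starts in the same state. Their conditions are sufficient up to constants, and they leave finite layer imbalance and correlated designs open. This leaves two basic questions. *Exactly how many samples does a checkpoint save? And does gradient-based pretraining produce checkpoints that save as many as the source data allow?*

We start by solving the dynamics. Every signed feature has a *depth*, the logarithmic distance of its weight from activation. The checkpoint as a whole has a *capacity*, the amount of sampling noise its inactive features can absorb. Theorem 1 shows that fine-tuning follows a population saddle-to-saddle path with one added constraint. The dual variable must stay in a ball whose squared radius is proportional to the sample size times the capacity. Spurious features start to fit the data when this ball is reached.

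For isotropic designs, this gives the learning curve and a sharp threshold, whose lower bound covers every stopping time (Theorem 2). The threshold is twice a description length. The theory also composes, because training turns one checkpoint into another with computable depths and capacity. We obtain a closed formula for the whole pipeline (Theorem 3).

The formula shows that the inherited signed support does not determine the value of a trained checkpoint. Pretraining stores evidence in weights that never activate, and it spends capacity while doing so. Checkpoints with asymptotically identical predictors can therefore be arbitrarily better, or arbitrarily worse, than no pretraining. Finally, Theorem 4 compares the best checkpoint with algorithms that see both raw datasets.

### 1.1 Related work

**Fine-tuning in diagonal networks.** DBF is the closest work, and Section 4.4 compares the guarantees. Lippl and Lindsey (2024) derive the implicit bias of fine-tuning after the predictor is reset to zero. Anguita et al. (2026) compute its error at convergence for $n\asymp d$ by the replica method, including imperfect pretraining. Karpel et al. (2026) obtain proportional asymptotics for explicitly regularized continual classification. Our results are rigorous, involve no reset or penalty, and cover the stopping times of both phases.

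**Training dynamics.** The mirror-flow form of DLNs appears in Woodworth et al. (2020) and Azulay et al. (2021). Berthier (2023) and Pesme and Flammarion (2023) take vanishing initialization on a fixed dataset. The former already allows coordinate-dependent exponents, which correspond to our depths. Their limit is an inverse-scale-space flow (Osher et al., 2016). Nishiyama and Imaizumi (2025) give mean-field equations for a single task with $n\asymp d$. Our proof follows the classical scheme for convergence of convex gradient flows (Attouch, 1984), applied to a random potential.

**Sharp thresholds.** The constant in $2s\log(d/s)$ is classical for $\ell_1$ minimization (Donoho and Tanner, 2009). Khajehnejad et al. (2009) study weighted versions. For interpolators, the idea that many irrelevant features can be summarized by one Gaussian width is in Koehler et al. (2021). Our capacity involves the exponent of the random energy model (Derrida, 1981). Gamarnik and Zadik (2022) give evidence of hardness below the Lasso scale. Bandeira et al. (2022) prove low-degree detection bounds that approach $2s\log(d/s)$ as $\log s/\log d\to0$. Our reduction uses random rotations, as in Brennan and Bresler (2019).

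**Hidden progress and overtraining.** Barak et al. (2022) exhibit training progress that the loss does not show. Springer et al. (2025) and Rofin et al. (2026) study how long pretraining harms later adaptation. Theorem 3 quantifies analogues of both effects in terms of sample complexity.

## 2 A model of pretraining and fine-tuning

### 2.1 Sparse regression

We observe
$$\mathbf y=\mathbf X\beta^\star+\frac{\sigma}{\sqrt n}\,\varepsilon .$$
The rows of $\mathbf X$ are independent $\mathcal N(0,\Sigma/n)$ vectors, and $\varepsilon\sim\mathcal N(0,I_n)$ is independent of them. The matrix $\Sigma$ has unit diagonal, and its eigenvalues are bounded above and below by positive constants. The target has a support $S^\star$ of size $s$, on which the $|\beta_i^\star|$ are bounded above and below by positive constants.

All limits are taken as $d\to\infty$, with $s\to\infty$ and $s\le d^{1-c_0}$ for a fixed $c_0>0$. We assume
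$$\Lambda:=\log\frac ds,\qquad \frac{n}{2s\Lambda}\to\nu\in(0,\infty),\qquad \frac{\sigma^2}{s}\to\gamma\in[0,\infty).$$

Define population vectors in $\mathbb R^{d+1}$ by $A\beta=(\Sigma^{1/2}\beta,0)$, $x_j=Ae_j$ and $Y=(\Sigma^{1/2}\beta^\star,\sigma)$. Then $\mathbf X=\Gamma A$ and $\mathbf y=\Gamma Y$, where $\Gamma$ has independent $\mathcal N(0,1/n)$ entries. Unmarked norms are Euclidean.

### 2.2 Parameterization and gradient flow

We run gradient flow on $\frac12\|\mathbf y-\mathbf X(u\odot v)\|^2$ and write $\beta=u\odot v$. A *signed feature* is a pair $a=(j,\pm)$. It has vectors $x_a=\pm x_j$ and $\mathbf X_a=\pm\mathbf X_j$, and *mass* $p_a=(u_j\pm v_j)^2/4$. Thus $\beta_j=p_{j,+}-p_{j,-}$. A *checkpoint* is a family of initial masses $p_a^0>0$, independent of the data.

Let $\tau$ be the training time in units of $\Lambda/2$, let $r=\mathbf y-\mathbf X\beta$, and let $\xi(\tau)=\int_0^\tau r$. The flow reads $\dot p_a=\Lambda p_a\mathbf X_a^\top r$. Hence
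$$p_a=p_a^0e^{\Lambda\mathbf X_a^\top\xi},\qquad \dot\xi=\mathbf y-\nabla\Phi(\xi),\qquad \Phi(\xi):=\frac1\Lambda\sum_ap_a^0e^{\Lambda\mathbf X_a^\top\xi}.\tag{1}$$
So $\xi$ is the gradient flow of a convex function, and $\nabla\Phi(\xi)=\mathbf X\beta$.

### 2.3 Depth and capacity of a checkpoint

The *depth* of $a$ is $w_a:=\Lambda^{-1}\max\{0,\log(1/p_a^0)\}$. For $h\ge0$, set
$$I_h(w):=\max_{0\le\theta\le1}\Big(\theta w-\frac{h\theta^2}{4}\Big),\qquad Z(h):=\sum_ae^{-\Lambda I_h(w_a)}.$$
Explicitly, $I_h(w)$ equals $0$ for $w\le0$, equals $w^2/h$ for $0<w\le h/2$, and equals $w-h/4$ beyond. To exponential order, $Z(h)$ is the sum of the masses, each capped at one, after the depths are perturbed by $\mathcal N(0,h/(2\Lambda))$ noise.

**Definition 1.** A checkpoint is *regular with capacity* $\kappa\in(0,\infty)$ if:

- **(R1)** $\sum_a\big(p_a^0+(p_a^0)^2\big)=O(s)$.
- **(R2)** Outside a set $T$ of $O(s)$ coordinates, all depths are at least a constant $w_0>0$.
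- **(R3)** $Z(h)=O(s)$ for every $h<\kappa$.
- **(R4)** For every $h>\kappa$, there is $c>0$ such that $Z(h)\ge se^{c\Lambda}$ for large $d$.

It is *exhausted* if it satisfies (R1), and (R4) with $\kappa=0$.

**Example.** Take layer imbalance $u_j^2-v_j^2=2\mu$, with $\mu=(s/d)^\omega$ and $\omega>1$. Training from scratch means $v=0$, so all depths tend to $\omega$. The capacity solves $I_\kappa(\omega)=1$, which gives
$$\kappa=\frac{\omega^2}{\chi},\qquad \chi:=\begin{cases}1,&\omega\ge2,\\[2pt] \dfrac{\omega^2}{4(\omega-1)},&1<\omega<2.\end{cases}\tag{2}$$
Now take DBF's initialization at a predictor with $O(s)$ nonzero entries of order one, and the same $\mu$. It has the same capacity. Its depths tend to $0$ for inherited signs, $\omega$ for absent coordinates, and $2\omega$ for reversed signs.

## 3 The limiting fine-tuning path

Let $R:=\sqrt{\nu\kappa s}$ and
$$K:=\{f\in\mathbb R^{d+1}:\ \langle x_a,f\rangle\le w_a\ \text{for all }a,\quad \|f\|\le R\}.$$
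Let $f(\tau)$ be the projected gradient flow that maximizes $\langle Y,f\rangle$ over $K$, started at $0$. This flow is unique, Lipschitz and right-differentiable, and $\|\dot f\|\le\|Y\|$ is nonincreasing (Brezis, 1973, Theorems 3.1 and 3.2). It satisfies
$$\dot f=Y-A\beta^\circ-\lambda f,\tag{3}$$
where $(\beta^\circ,\lambda)$ are *multipliers at $f$*. This means:

- $\pm\beta_j^\circ>0$ only if the constraint of $(j,\pm)$ is tight;
- $\lambda\ge0$, and $\lambda>0$ only if $\|f\|=R$.

Until the ball is reached, $\beta^\circ$ is the saddle-to-saddle path of the population loss. The sample size enters only through $R$.

Call $\tau>0$ a *continuity time* if the limiting loss does not jump there:
$$\lim_{\eta\downarrow0}\limsup_{d\to\infty}\ \frac1s\big(\|\dot f(\tau-\eta)\|^2-\|\dot f(\tau+\eta)\|^2\big)=0.$$
Call it *unsaturated* if $\limsup\|f(\tau)\|/R<1$. Write $\|\beta\|_w:=\sum_jw_{j,\operatorname{sign}\beta_j}|\beta_j|$.

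**Theorem 1 (Limit of the trajectory).** *Suppose the checkpoint is regular with capacity $\kappa$.*

1. *For every $\bar\tau<\infty$, $\ \sup_{\tau\le\bar\tau}\|\xi(\tau)-\Gamma f(\tau)\|=o_P(\sqrt s)$.*
2. *At a continuity time, $\|r(\tau)-\Gamma\dot f(\tau)\|=o_P(\sqrt s)$. If moreover $\gamma>0$ or $\tau$ is unsaturated, then*
$$\|\beta(\tau)-\beta^\circ(\tau)\|=o_P(\sqrt s).$$
3. *If $\gamma>0$, the final interpolator satisfies $\|\beta(\infty)-\beta^{\rm SR}\|=o_P(\sqrt s)$, where*
$$\beta^{\rm SR}:=\arg\min_\beta\Big\{R\sqrt{(\beta-\beta^\star)^\top\Sigma(\beta-\beta^\star)+\sigma^2}+\|\beta\|_w\Big\}.$$
4. *Suppose $\|f(\tau)\|^2/(\nu s)\to h_0>0$. If $h_0<\kappa$, the masses at time $\tau$ form a regular checkpoint with capacity $\kappa-h_0$. If $h_0=\kappa$, they form an exhausted checkpoint. Each defining condition holds with probability tending to one.*

Since $\|\beta^\star\|^2\asymp s$, parts 2 and 3 determine the relative training and test errors. Part 3 identifies the weighted Lasso that fine-tuning implements at convergence. It is a population square-root Lasso whose weights are the depths. Part 4 allows the theorem to be applied to consecutive tasks.

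*Proof sketch.* We show that $\Phi$ behaves like the indicator function of $K$. Outside the ball, in every direction, so many irrelevant features grow that $\Phi\gg s$. The flow does not have enough energy to get there. Conversely, for $f\in K$, a small correction of $\Gamma f$ has $\Phi=o(s)$. Convexity then controls the growth of $\|\xi-\Gamma f\|^2$. To recover the predictor, we show that the spurious coefficients lie in a set of small Gaussian width. Appendix B contains the details.

## 4 Exact statistical guarantees for fine-tuning

In this section $\Sigma=I$. We study the error at the best stopping time,
$$\mathcal E:=\inf_{\tau\ge0}\ \frac1s\|\beta(\tau)-\beta^\star\|^2 .$$
We call $\nu^\star$ the *threshold* if $\mathcal E\to0$ in probability when $\nu>\nu^\star$, and $\mathcal E$ stays bounded away from zero with probability tending to one when $\nu<\nu^\star$. We write $n^\star=2s\Lambda\nu^\star$. Our upper bounds use deterministic stopping times. Our lower bounds cover all stopping rules, including those that know $\beta^\star$.

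### 4.1 Fine-tuning from a given checkpoint

For $i\in S^\star$, let $w_i$ be the depth of the correctly signed feature. Assume that the empirical law of $(|\beta_i^\star|,w_i)_{i\in S^\star}$ converges to that of a bounded pair $(B,W)$. Set
$$Q(\tau):=\mathbb E\min(\tau B,W)^2+\gamma\tau^2,\qquad \tau^\star:=\sup\{\tau:Q(\tau)<\nu\kappa\}.$$

**Theorem 2 (Learning curve).** *For a regular checkpoint,*
$$\mathbb E\big[B^2\mathbf 1\{W>\tau^\star B\}\big]-o_P(1)\ \le\ \mathcal E\ \le\ \mathbb E\big[B^2\mathbf 1\{W\ge\tau^\star B\}\big]+o_P(1).$$
*Consequently,*
$$\nu^\star=\frac{\mathbb EW^2+\gamma\operatorname{ess\,sup}(W/B)^2}{\kappa}.\tag{4}$$
*For an exhausted checkpoint, $\mathcal E\ge\mathbb E[B^2\mathbf 1\{W>0\}]-o_P(1)$ for every finite $\nu$.*

**Checkpoints are codes.** Put $\ell_a:=\Lambda w_a^2/\kappa$, and let $\ell(S)$ be the sum of $\ell_a$ over a signed support $S$. For $\gamma=0$ and bounded depths, (4) becomes
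$$n^\star=2\,\ell(S^\star)+o(s\Lambda).$$

These lengths satisfy a Kraft inequality. Since $I_h(w)\le w^2/h$, (R3) gives $\sum_ae^{-(1+\eta)\ell_a}=O(s)$ for each $\eta>0$. Therefore
$$\sum_{|S|=s}e^{-(1+\eta)\ell(S)}\le\frac{O(s)^s}{s!}=e^{O(s)}.$$
So $\ell(S)$ is, to leading order, a code length in nats. By Gibbs' inequality, for a random target the mean of $2\ell(S^\star)$ is at least twice the conditional entropy of its signed support given the checkpoint, up to $o(s\Lambda)$.

Conversely, take any lengths $\ell_a\in[c\Lambda,C\Lambda]$ with $\sum_ae^{-\ell_a}\asymp s$. They are realized by the depths $w_a=2\sqrt{C\ell_a/\Lambda}$, which have capacity $4C$.

**Finite imbalance.** Consider DBF's initialization with $\gamma=0$. Suppose $m_{\rm miss}$ target coordinates are absent and $m_{\rm flip}$ are wrongly signed. Then
$$n^\star=2\chi\,(m_{\rm miss}+4m_{\rm flip})\log(d/s)+o(s\Lambda).\tag{5}$$
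A wrong sign costs as much as four missing coordinates. The initialization is therefore harmful exactly when more than a quarter of the inherited target signs are wrong. By (2), decreasing $\mu$ below $(s/d)^2$ gains nothing, and the threshold diverges as $\omega\downarrow1$.

### 4.2 Fine-tuning after gradient-flow pretraining

Now start from scratch with $\mu=(s/d)^\omega$. Pretrain on an independent dataset of $N$ samples that satisfies the assumptions of Section 2.1, with target $\beta^{\rm pre}$ and parameters $\nu_0,\gamma_0$. Stop at $\tau=\omega t$, where $t>0$ is DBF's accelerated time. Then fine-tune the unmodified weights.

Assume that the empirical law of the nonzero $|\beta_j^{\rm pre}|$ converges to that of $B_0$. Assume also that the empirical law of $(|\beta_i^\star|,\operatorname{sign}(\beta_i^\star)\beta_i^{\rm pre})_{i\in S^\star}$ converges to that of $(B,U)$. Supports, signs and magnitudes may all differ between the tasks. Define
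$$Q_0(t):=\mathbb E\min(tB_0,1)^2+\gamma_0t^2,\qquad D_t:=1-\max\{-1,\min(tU,1)\}.$$

**Theorem 3 (End-to-end sample complexity).**

1. *If $t<\infty$ and $Q_0(t)<\nu_0/\chi$, the downstream threshold is*
$$\nu^\star(t)=\frac{\mathbb ED_t^2+\gamma\operatorname{ess\,sup}(D_t/B)^2}{1/\chi-Q_0(t)/\nu_0}.\tag{6}$$
2. *If $t\le\infty$ and $Q_0(t)>\nu_0/\chi$, let $t_s$ solve $Q_0(t_s)=\nu_0/\chi$. Then, for every finite $\nu$,*
$$\mathcal E\ge\mathbb E\big[B^2\mathbf 1\{t_sU<1\}\big]-o_P(1).$$

The numerator of (6) measures the distance that the target features still have to travel. It changes before any feature activates. The denominator is the capacity left by pretraining.

Part 2 always applies when a noisy source task is trained to convergence. Fine-tuning with $O(s\log d)$ samples then acquires only a vanishing fraction of the new features. This holds even when $\nu_0$ is so large that the pretrained predictor is very accurate.

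### 4.3 An optimal exchange rate

Set
$$\rho_0:=\frac{\nu_0}{1+\gamma_0},\qquad \rho:=\frac{\nu}{1+\gamma}.$$
For coefficients $\pm1$ and $\omega\ge2$, these are the two sample sizes as fractions of their from-scratch thresholds.

Suppose the two tasks share their signed support, all nonzero coefficients are $\pm1$, $\omega\ge2$ and $\rho_0<1$. The limiting pretrained predictor $\beta^\circ$ is then zero at all times. Nevertheless, (6) gives
$$\frac{\nu^\star(t)}{1+\gamma}=\frac{(1-t)^2}{1-t^2/\rho_0},\qquad t<\sqrt{\rho_0}.$$
This ratio falls to its minimum $1-\rho_0$ at $t=\rho_0$. It returns to $1$ at $t=2\rho_0/(1+\rho_0)$ and diverges at $t=\sqrt{\rho_0}$. The next theorem extends the gain to unequal coefficients and bounds what any other method can do.

**Theorem 4 (Optimality).** *Let $\gamma,\gamma_0>0$, $\omega\ge2$ and $\rho_0<1$.*

1. *Suppose the tasks share their signed support and all nonzero magnitudes are at least $1$. Suppose also that $B_0\equiv1$ or $\nu_0\ge2(1+\gamma)$. If $\rho_0+\rho>1$, then pretraining until $t=\rho_0$ gives $\mathcal E\to0$ in probability.*

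*For the converses, let $\beta^{\rm pre}=\beta^\star$ be uniform among the $s$-sparse vectors in $\{0,\pm1\}^d$, with noise variances $\gamma_0s$ and $\gamma s$. Suppose an estimator that sees both datasets has squared error $o_P(s)$.*

2. *Then $\rho_0+\rho\ge\gamma_{\min}/(1+\gamma_{\min})$, where $\gamma_{\min}=\min(\gamma,\gamma_0)$.*
3. *If it runs in polynomial time and $\rho_0+\rho<1$, then there are $\epsilon,\gamma'>0$ with the following property. A randomized polynomial-time algorithm, with real arithmetic, attains squared error $o_P(s)$ from one dataset with noise variance $\gamma's$ and at most $(2-\epsilon)s\log(d/s)$ samples.*

Part 2 shows that the boundary $\rho_0+\rho=1$ becomes information-theoretically sharp as the noise grows. Part 3 is an unconditional reduction. If $2s\log(d/s)$ is a barrier for efficient noisy recovery, which is conjectured but unproved, then the boundary is optimal among efficient algorithms at every positive noise level. In the worst case over this class, the checkpoint is then worth as much as the source data.

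### 4.4 Comparison with support-based guarantees

| | DBF, noisy guarantee | This paper |
|---|---|---|
| Checkpoint | Given sparse predictor | Any regular checkpoint, including trained ones |
| Imbalance | $\mu\to0$ with the data fixed | $\mu=(s/d)^\omega$, $\omega>1$ |
| Design | Isotropic | Correlated in Theorem 1 |
| Sample size | $n\gtrsim s+f_0+m^2+mf_0+m\log d$ suffices | Exact thresholds (4) and (6) |
| Criterion | Support inclusions, finite sample | Relative $\ell_2$ error, asymptotic |

Here $m=m_{\rm miss}+m_{\rm flip}$, and $f_0$ counts inherited false positives.

DBF's initialization corresponds to letting $\nu_0\to\infty$ and then $t\to\infty$ in (6). With finite source data, it can misstate the value of pretraining in either direction. In Section 4.3 there is asymptotically no active support to inherit, yet the gain is a factor $1/(1-\rho_0)$. On the other hand, for a noiseless source with $\nu_0>\chi$ and large fixed $t$, the true threshold is (5) divided by $1-\chi/\nu_0$.

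## 5 Conclusion

In the regime studied here, a DLN checkpoint affects fine-tuning through its depths and one scalar capacity. For isotropic designs these quantities define a code, and noiseless fine-tuning pays two samples per nat. Pretraining first shortens the codewords of related targets and later lengthens those it has not activated. For shared supports, stopping in between attains the exchange rate of Theorem 4.

**Limitations and extensions.** The results are asymptotic, and their error terms may decay only logarithmically. They concern gradient flow and Gaussian designs of bounded condition number. They do not resolve sample sizes $o(s\log d)$ or errors on $o(s)$ coordinates. In particular, they do not settle DBF's finite-sample conjecture on exact support recovery. Optimality is claimed only for the class in Theorem 4.

# Appendix

"W.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $d$ and may change between lines. For $J\subseteq[d]$, we write $a\in J$ when the coordinate of $a$ lies in $J$. We repeatedly use $\log d=O(\Lambda)$ and $s=o(n)$.

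## A Gaussian preliminaries

### A.1 The exponent $I_h$

The function $I_h(w)$ is nondecreasing and $1$-Lipschitz in $w$. It is nonincreasing and $\frac14$-Lipschitz in $h$. For $w\ge0$ and $h<h'$, the maximizer $\theta=\min(1,2w/h')$ for $h'$ gives
$$I_h(w)\ge I_{h'}(w)+(h'-h)\theta^2/4 .$$
Let $Z_{\rm out}$ be the sum $Z$ restricted to $a\notin T$. Then (R2) and (R3) imply, for fixed $h<\kappa$ and $0<\delta<\kappa$,
$$Z_{\rm out}(h)\le se^{-c\Lambda},\qquad Z(\kappa+\delta)=O(se^{\delta\Lambda/2}).\tag{7}$$

Let $G$ be centered Gaussian with variance at most $h_0/(2\Lambda)$. Bounding $I_h$ below by a fixed $\theta$, integrating, and optimizing over $\theta$ gives
$$\mathbb E\,e^{-\Lambda I_h(w-G)}\le e^{-\Lambda I_{h+h_0}(w)}.\tag{8}$$
Finally, for $w\ge0$ and $h_0>0$, substituting $q=\min\{h_0/2,\ wh_0/(h+h_0)\}$ gives
$$q^2/h_0+I_h(w-q)=I_{h+h_0}(w).\tag{9}$$

### A.2 Design bounds

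We use the matrix deviation inequality of Liaw et al. (2017). Let $G$ have $k$ rows and independent $\mathcal N(0,1/n)$ entries. For a bounded set $H$, let $\mathcal W(H)=\mathbb E\sup_{z\in H}|\langle g,z\rangle|$ with $g$ standard Gaussian. With probability at least $1-2e^{-t^2}$,
$$\sup_{z\in H}\Big|\|Gz\|-\sqrt{k/n}\,\|z\|\Big|\le\frac{C}{\sqrt n}\Big(\mathcal W(H)+t\sup_{z\in H}\|z\|\Big).\tag{10}$$
We always take $t=n^{1/4}$.

**Lemma 1.** *Fix $J$ with $|J|=O(s)$. W.h.p.:*

- *(a) Every submatrix of $\mathbf X$ with at most $s$ columns has operator norm at most $C$.*
- *(b) For all $z$, $\ \|z\|\le C\big(\|\mathbf Xz\|+\|z_{J^c}\|_1/\sqrt s\big)$.*
- *(c) Every $e\in\mathbb R^d$ can be written as $\mathbf X^\top\zeta+e'$, with $\|\zeta\|\le C\|e\|$, $e'_J=0$ and $\|e'\|_\infty\le C\|e\|/\sqrt s$.*

*Proof.* The image under $A$ of the $s$-sparse unit vectors has width $O(\sqrt{s\log d})=O(\sqrt n)$. So (10) gives (a).

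The image of $\{\|z\|=1,\ \|z_{J^c}\|_1\le\eta\sqrt s\}$ has width at most $\sqrt{|J|}+C\eta\sqrt{s\log d}$. For a small constant $\eta$, (10) gives $\|\mathbf Xz\|\ge c$ on this set. The other unit vectors satisfy (b) trivially.

By (b), the linear form $\langle e,\cdot\rangle$ is bounded by the sum of the support functions of the two compact convex sets described in (c). Hence $e$ lies in their sum. ∎

By (a), if $\|\zeta\|=o_P(\sqrt s)$, then for every fixed $\delta>0$,
$$\#\{j:|\mathbf X_j^\top\zeta|>\delta\}=o_P(s).\tag{11}$$

### A.3 The inactive features

For $\|f\|=O(\sqrt s)$, put $T_\delta(f):=T\cup\{j:|\langle x_j,f\rangle|>\delta\}$. For fixed $\delta$, this set has $O(s)$ elements.

**Lemma 2 (Upper bound in a fixed direction).** *Let $f$ be deterministic with $\|f\|^2\le(h_0+o(1))\nu s$. Fix $h\ge0$ and $\delta>0$. Then*
$$\sum_{a\notin T_\delta(f)}e^{-\Lambda I_h(w_a-\mathbf X_a^\top\Gamma f)}=O_P\big(e^{2\delta\Lambda}Z_{\rm out}(h+h_0+\delta)\big),\qquad \max_{j\notin T_\delta(f)}|\mathbf X_j^\top\Gamma f|=O_P(1).$$
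*Moreover, $\|(\mathbf X^\top\Gamma f-A^\top f)_J\|=o_P(\sqrt s)$ for every deterministic $J$ with $|J|=O(s)$.*

*Proof.* We may assume $f\ne0$. Splitting $x_j$ along $f$ and $f^\perp$ gives
$$\mathbf X_j^\top\Gamma f=\frac{\|\Gamma f\|^2}{\|f\|^2}\langle x_j,f\rangle+G_j .$$
Given $\Gamma f$, each $G_j$ is centered Gaussian with variance at most $\|\Gamma f\|^2/n$. W.h.p. this variance is at most $(h_0+\delta)/(2\Lambda)$, and the first term is at most $2\delta$ in absolute value outside $T_\delta(f)$.

The first claim now follows from (8) and Markov's inequality. The second follows from a union bound. The third holds because each coordinate has mean square at most $2\|f\|^2/n=O(1/\Lambda)$. ∎

**Lemma 3 (Lower bound in all directions).** *Fix $h_0>0$ and $h\ge0$. Suppose $Z(h+h_0)\ge se^{c_1\Lambda}$ with $c_1>0$. Then w.h.p., for all $\xi$ with $\|\xi\|^2\ge h_0\nu s$,*
$$\sum_ae^{-\Lambda I_h(w_a-\mathbf X_a^\top\xi)}\ge se^{c_1\Lambda/2}.$$

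*Proof.* Features deeper than $1+(h+h_0)/4$ contribute at most $2s$ to $Z(h+h_0)$. Split the others into depth intervals of a small fixed length $\delta$. For some interval $[w,w+\delta)$, the corresponding set $\mathcal A$ of features satisfies
$$|\mathcal A|\,e^{-\Lambda I_{h+h_0}(w)}\ge se^{(c_1-\delta)\Lambda}.$$

Take $q$ from (9), and fix $\xi$ with $\|\xi\|^2=h_0\nu s$. Each $\mathbf X_a^\top\xi$ is centered Gaussian with variance $(h_0+o(1))/(2\Lambda)$. The expected number $k$ of $a\in\mathcal A$ with $\mathbf X_a^\top\xi\ge q+\delta$ therefore satisfies
$$k\ge|\mathcal A|e^{-\Lambda(q^2/h_0+C\delta)}\ge s\,e^{\Lambda(I_h(w-q)+c_1-C\delta)}.$$
For small $\delta$, this gives $k\gg n\log d$. Define
$$\psi(\xi):=\Big(\sum_{a\in\mathcal A}\min\{\delta,(\mathbf X_a^\top\xi-q)_+\}^2\Big)^{1/2}.$$
Then $\mathbb E\psi^2\ge\delta^2k$. Also, $\psi$ is a $1$-Lipschitz function of a Gaussian vector whose covariance has norm $O(1/\Lambda)$. Gaussian concentration yields
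$$\mathbb P\big(\psi\le\tfrac34\delta\sqrt k\big)\le e^{-c\delta^2k}.$$

The sphere has a $d^{-1}$-net of size $e^{O(n\log d)}$, and $\|\mathbf X\|_{\rm op}=O(\sqrt d)$ w.h.p. Hence $\psi\ge\frac12\delta\sqrt k$ on the whole sphere w.h.p. At each of its points, at least $k/4$ features of $\mathcal A$ thus have $\mathbf X_a^\top\xi>q$. Since $q\ge0$, the same holds outside the sphere.

Each of these features contributes at least $e^{-\Lambda(I_h(w-q)+\delta)}$. The sum is at least $\frac14se^{(c_1-C\delta)\Lambda}$, which proves the claim for small $\delta$. ∎

## B Proof of Theorem 1

### B.1 Bounds along the whole trajectory

We first record an entropy inequality. Let $\tilde\xi$ have masses $\tilde p_a=p_a^0e^{\Lambda\mathbf X_a^\top\tilde\xi}$, and suppose that, for some set $J$,
$$\sum_{a\in J}\tilde p_a=O(s),\qquad \sum_{a\notin J}\tilde p_a\le se^{-c\Lambda}.\tag{12}$$
By (1), $\Lambda\langle\mathbf X\beta,\xi-\tilde\xi\rangle=\sum_ap_a\log(p_a/\tilde p_a)$. Apply $p\log(p/\tilde p)\ge\theta p-e^\theta\tilde p$, with $\theta=0$ on $J$ and $\theta=c\Lambda$ elsewhere. This gives
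$$c\sum_{a\notin J}p_a\le\langle\mathbf X\beta,\xi-\tilde\xi\rangle+O(s/\Lambda).\tag{13}$$

**Lemma 4.** *For a regular checkpoint, $\sup_\tau\|\xi(\tau)\|\le R+o_P(\sqrt s)$. W.h.p., uniformly in $\tau$,*
$$\|\mathbf X\beta\|\le C_1\sqrt s,\qquad \|\beta\|=O(\sqrt s),\qquad \sum_a(p_a+p_a^2)=O(s).$$
*For an exhausted checkpoint, $\sup_\tau\|\xi(\tau)\|=o_P(\sqrt s)$.*

*Proof.* By (R1), $\|r(0)\|=O(\sqrt s)$ w.h.p. Since $\|r\|$ is nonincreasing, this bounds $\|\mathbf X\beta\|$.

The function $\langle\mathbf y,\xi\rangle-\Phi(\xi)$ increases along the flow. Hence $\Phi(\xi)\le\Phi(0)+\|\mathbf y\|\|\xi\|$, with $\Phi(0)=O(s/\Lambda)$. Fix $h_0>\kappa$. By (R4) and Lemma 3 with $h=0$, we have $\Lambda\Phi\ge se^{c\Lambda}$ on the sphere $\|\xi\|^2=h_0\nu s$. The flow therefore never reaches this sphere. This proves both claims on $\|\xi\|$.

For a regular checkpoint, (7) shows that (12) holds with $\tilde\xi=0$ and $J=T$. So (13) gives $\sum_{a\notin T}p_a=O(s)$, and Lemma 1(b) gives $\|\beta\|=O(\sqrt s)$. The identity
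$$p_{j,+}^2+p_{j,-}^2=\beta_j^2+2p_{j,+}^0p_{j,-}^0$$
bounds $\sum_ap_a^2$. Cauchy–Schwarz then bounds $\sum_{a\in T}p_a$. ∎

A bounded gradient flow of a convex function converges to a minimizer. Thus w.h.p. $\xi(\infty)$ exists and $r(\infty)=0$.

Now let $(\beta^\circ,\lambda)$ be any multipliers at some $f\in K$, with $\|A\beta^\circ+\lambda f\|\le2\|Y\|$. Complementarity gives $\langle A\beta^\circ,f\rangle=\|\beta^\circ\|_w\ge0$. Taking the inner product with $f$ gives $\lambda R^2\le2\|Y\|R$. Hence $\lambda=O(1)$ and $\|\beta^\circ\|=O(\sqrt s)$. Also, $\beta^\circ$ is supported on $T_\delta(f)$ whenever $\delta<w_0$.

Along the flow,
$$\mathbf X_a^\top\xi\le w_a+\Lambda^{-1}\log p_a\le w_a+\Lambda^{-1}\sqrt{p_a}.$$
By Cauchy–Schwarz and Lemma 4, $\langle\mathbf X\beta^\circ,\xi\rangle\le\langle A\beta^\circ,f\rangle+O(s/\Lambda)$.

Put $\Delta:=\xi-\Gamma f$. We have $2\langle\Gamma f,\Delta\rangle=\|\xi\|^2-\|\Gamma f\|^2-\|\Delta\|^2$, and $\lambda\|\xi\|^2\le\lambda\|f\|^2+o_P(s)$. Therefore
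$$\langle\Gamma(A\beta^\circ+\lambda f),\Delta\rangle\le-\frac\lambda2\|\Delta\|^2+\Big\langle A\beta^\circ+\frac\lambda2f,\ (I-\Gamma^\top\Gamma)f\Big\rangle+o_P(s).\tag{14}$$
The last term is uniform in time and in $(f,\beta^\circ,\lambda)$. For deterministic $(f,\beta^\circ,\lambda)$, the middle term has expected absolute value $O(s/\sqrt n)$.

### B.2 Points of small potential

**Lemma 5.** *For deterministic $f\in K$, there is $\tilde\xi$ with $\|\tilde\xi-\Gamma f\|=o_P(\sqrt s)$ and $\Phi(\tilde\xi)=o_P(s)$. If $\limsup\|f\|/R<1$, then w.h.p. (12) also holds, with $J=T_\delta(f)$ for a fixed $\delta<w_0$.*

*Proof.* First suppose $\|f\|^2\le h_0\nu s$ with $h_0<\kappa$. For small $\delta$ and $J=T_\delta(f)$, Lemma 2 and (7) give, w.h.p.,
$$\sum_{a\notin J}\min\big\{1,e^{\Lambda(\mathbf X_a^\top\Gamma f-w_a)}\big\}\le se^{-2c\Lambda}.$$
Let $J_1$ consist of the coordinates outside $J$ that have a feature with $\mathbf X_a^\top\Gamma f>w_a$. Then $|J_1|\le se^{-2c\Lambda}$.

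Let $e$ equal $\mathbf X^\top\Gamma f-A^\top f$ on $J$, equal $\mathbf X^\top\Gamma f$ on $J_1$, and vanish elsewhere. By Lemma 2, $\|e\|=o_P(\sqrt s)$. Write $e=\mathbf X^\top\zeta+e'$ as in Lemma 1(c), and set $\tilde\xi=\Gamma f-\zeta$. Then:

- On $J$, $\mathbf X_a^\top\tilde\xi=\langle x_a,f\rangle\le w_a$, so $\tilde p_a\le1+p_a^0$.
- On $J_1$, $\mathbf X_a^\top\tilde\xi=o_P(1)$ uniformly.
- Elsewhere, $\mathbf X_a^\top\tilde\xi=\mathbf X_a^\top\Gamma f+o_P(1)$ uniformly.

The total mass outside $J$ is at most $3se^{-2c\Lambda+o_P(\Lambda)}$. So (12) holds, and $\Phi(\tilde\xi)=O(s/\Lambda)$.

For general $f\in K$, apply this to $(1-\eta)f\in K$ and let $\eta\to0$ slowly enough. ∎

### B.3 The dual path and the residual

*Proof of part 1.* Define
$$M(\tau):=\min_{\xi'}\big\{\Phi(\xi')+C_1\sqrt s\,\|\xi'-\Gamma f(\tau)\|\big\}.$$
By Lemma 5, $M(\tau)=o_P(s)$ for each $\tau$. Taking $\xi'=0$ shows that $M(\tau)/s$ is bounded in $L^2$, uniformly in $\tau$ and $d$. Hence $\mathbb E\int_0^{\bar\tau}M=o(s)$.

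Let $\Delta(\tau)=\xi(\tau)-\Gamma f(\tau)$. Convexity of $\Phi$ and the bound $\|\nabla\Phi(\xi)\|\le C_1\sqrt s$ give
$$\Phi(\xi)-\langle\mathbf X\beta,\Delta\rangle\le M.\tag{15}$$
By (1) and (3), for almost every $\tau$,
$$\frac12\frac{d}{d\tau}\|\Delta\|^2=\langle\Gamma(A\beta^\circ+\lambda f),\Delta\rangle-\langle\mathbf X\beta,\Delta\rangle .$$
Bound the first term by (14) and the second by $M$. Integrating from $\Delta(0)=0$ gives $\sup_{\tau\le\bar\tau}\|\Delta\|^2=o_P(s)$. ∎

*The residual in part 2.* Let $z$ be any gradient flow of a convex function. Put $D_\eta z=(z(\tau+\eta)-z(\tau))/\eta$. Let $E_-(z)$ and $E_+(z)$ be the averages of $\|\dot z\|^2$ over $[\tau-\eta,\tau]$ and $[\tau,\tau+\eta]$.

The subgradient inequality and the energy identity give $\langle\dot z(\tau),D_\eta z\rangle\ge E_+$. Jensen's inequality gives $\|D_\eta z\|^2\le E_+$. Monotonicity of the speed gives $\|\dot z(\tau)\|^2\le E_-$. Hence
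$$\|\dot z(\tau)-D_\eta z\|^2\le E_-(z)-E_+(z).$$

At fixed times, part 1 and (15) give $\Phi(\xi)=o_P(s)$ and $\langle\mathbf y,\xi\rangle=\langle Y,f\rangle+o_P(s)$. The energy identities then give $E_\pm(\xi)=E_\pm(f)+o_P(s)$. Now write
$$r-\Gamma\dot f=(\dot\xi-D_\eta\xi)+D_\eta\Delta+\Gamma(D_\eta f-\dot f).$$
At a continuity time, letting $d\to\infty$ and then $\eta\to0$ shows that this is $o_P(\sqrt s)$. Equivalently,
$$\mathbf X(\beta-\beta^\circ)=\lambda\Gamma f+o_P(\sqrt s).\tag{16}$$

### B.4 The predictor

At an unsaturated time, $\lambda=0$. Apply (13) with the point and the set $J$ of Lemma 5. Since $\|\xi-\tilde\xi\|=o_P(\sqrt s)$, we get $\|\beta_{J^c}\|_1=o_P(s)$. As $\beta^\circ_{J^c}=0$, Lemma 1(b) and (16) give $\|\beta-\beta^\circ\|=o_P(\sqrt s)$.

Now let $\gamma>0$. The last coordinate of (3) is $\dot f_{d+1}=\sigma-\lambda f_{d+1}$, with $\lambda=O(1)$. So $f_{d+1}(\tau)\ge c\sqrt s$ for fixed $\tau>0$. The next lemma completes part 2.

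**Lemma 6.** *Let $(f,\beta^\circ,\lambda)$ be deterministic and as in (14), with $f_{d+1}\ge c\sqrt s$. Suppose that at some time in $[0,\infty]$, both $\xi=\Gamma f+o_P(\sqrt s)$ and (16) hold. Then $\|\beta-\beta^\circ\|=o_P(\sqrt s)$.*

*Proof.* Fix a small $\delta>0$ and let $J=T_\delta(f)$. For $j\notin J$, set
$$b_j:=\sum_\pm\min\big\{1,e^{\Lambda(\pm\mathbf X_j^\top\Gamma f-w_{j,\pm})}\big\}.$$
By Lemma 2 and (7), $\sum_jb_j\le se^{3\delta\Lambda}$ w.h.p.

By (11) and Lemma 4, all but $\delta s$ indices $j\notin J$ satisfy both $|\mathbf X_j^\top(\xi-\Gamma f)|\le\delta$ and $|\beta_j|\le e^{\delta\Lambda}$. For those indices, $|\beta_j|\le e^{\delta\Lambda}b_j$. Thus w.h.p. $\beta-\beta^\circ$ belongs to the set $\mathcal Z$ of vectors $z$ such that
$$\|z\|\le C\sqrt s,\qquad \|z_{J^c}\|_1\le Cs,\qquad |z_j|\le e^{\delta\Lambda}b_j\ \text{ for all but $\delta s$ indices } j\notin J.$$
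Here $C$ does not depend on $\delta$.

Let $P$ be the projection onto $f^\perp$. For standard Gaussian $g$, the entries of $g'=A^\top Pg$ have variance at most one. With $\theta=\sqrt{8\delta\Lambda}$, every $z\in\mathcal Z$ satisfies
$$|\langle g',z\rangle|\le C\sqrt s\,\|g'_J\|+Cs\sqrt\delta\,\|g'\|_\infty+Cs\theta+e^{\delta\Lambda}\sum_{j\notin J}b_j(|g'_j|-\theta)_+ .$$
The first term has mean $O(s)$ for fixed $\delta$. The last has mean at most $se^{4\delta\Lambda-\theta^2/2}=s$. So $\mathcal W(PA\mathcal Z)\le C\sqrt{\delta sn}$ for large $d$.

Condition on $\Gamma f$ and $\Gamma^\top\Gamma f$, which determine $\mathcal Z$. Let $P'$ be the projection onto $(\Gamma f)^\perp$. Conditionally, $P'\Gamma P$ is a map from $f^\perp$ to $(\Gamma f)^\perp$ with independent $\mathcal N(0,1/n)$ entries in orthonormal bases.

For $z=\beta-\beta^\circ$, (16) gives $P'\Gamma PAz=P'\mathbf Xz=o_P(\sqrt s)$. So (10) yields
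$$\|PAz\|\le C\sqrt{\delta s}+o_P(\sqrt s).$$
The last coordinate of $Az$ is zero, so $\|PAz\|\ge\|Az\|\,f_{d+1}/\|f\|\ge c\|z\|$. Let $\delta\to0$. ∎

### B.5 Long times

Suppose that a deterministic $f^\infty\in K$ satisfies $Y=A\beta^\circ+\lambda f^\infty$, with multipliers such that $\lambda\ge c$. Let $\tilde\xi$ be its point from Lemma 5. The standard rate for convex gradient flows gives
$$\langle\mathbf y,\xi(\tau)\rangle-\Phi(\xi(\tau))\ge\langle\mathbf y,\tilde\xi\rangle-\Phi(\tilde\xi)-\frac{\|\tilde\xi\|^2}{2\tau}.$$
Hence $\langle\mathbf y,\xi(\tau)-\Gamma f^\infty\rangle\ge-Cs/\tau-o_P(s)$. This inner product is the left side of (14). Therefore
$$\sup_{\tau\ge\bar\tau}\|\xi(\tau)-\Gamma f^\infty\|^2\le Cs/\bar\tau+o_P(s).\tag{17}$$

*Proof of part 3.* Put $\lambda=\|Y-A\beta^{\rm SR}\|/R$ and $f^\infty=(Y-A\beta^{\rm SR})/\lambda$. The optimality conditions for $\beta^{\rm SR}$ say that $f^\infty\in K$ and that $(\beta^{\rm SR},\lambda)$ are multipliers at $f^\infty$.

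Moreover, $\sigma/R\le\lambda\le\|Y\|/R$, so $\lambda\ge c$ and $f^\infty_{d+1}\ge c\sqrt s$. By (17), $\xi(\infty)=\Gamma f^\infty+o_P(\sqrt s)$. Since $r(\infty)=0$, (16) holds exactly. Lemma 6 concludes. ∎

### B.6 The new checkpoint

*Proof of part 4.* We use only that $\xi=\Gamma f+o_P(\sqrt s)$ at the time considered. Lemma 4 gives (R1). The new depths satisfy $w'_a\le(w_a-\mathbf X_a^\top\xi)_+$, with equality outside $T$.

Let $h>\kappa-h_0$. Choose $0<h_1<h_0$ with $h+h_1>\kappa$. W.h.p. $\|\xi\|^2\ge h_1\nu s$, so Lemma 3 gives (R4).

Let $0\le h<\kappa-h_0$, and put
$$T'=T_\delta(f)\cup\{j:|\mathbf X_j^\top(\xi-\Gamma f)|>\delta\}.$$
By (11), $|T'|=O(s)$ w.h.p. For small $\delta$, Lemma 2 and (7) give
$$\sum_{a\notin T'}e^{-\Lambda I_h(w'_a)}=O_P\big(e^{3\delta\Lambda}Z_{\rm out}(h+h_0+\delta)\big),$$
which is at most $se^{-c\Lambda}$ w.h.p. This proves (R3). For $h=0$, it also shows that at most $s$ features outside $T'$ have depth below $c$. This proves (R2). ∎

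## C Proofs of the sample-complexity formulas

### C.1 Proof of Theorem 2

For $\Sigma=I$, the flow (3) is explicit. Until the time $\tau_d$ at which $\|f\|=R$, the solution for $i\in S^\star$ is
$$f_i=\operatorname{sign}(\beta_i^\star)\min(\tau|\beta_i^\star|,w_i),\qquad \beta_i^\circ=\beta_i^\star\mathbf 1\{\tau|\beta_i^\star|\ge w_i\}.$$
Also $f_{d+1}=\sigma\tau$, and all other coordinates vanish. From $\tau_d$ on, $f$ is constant, with multipliers
$$\lambda=1/\tau_d,\qquad \beta_i^\circ=\operatorname{sign}(\beta_i^\star)\big(|\beta_i^\star|-w_i/\tau_d\big)_+ .$$
Both formulas are checked by substitution. In the first, $\|f\|^2/s\to Q(\tau)$.

*Upper bound.* Every $\tau\in(0,\tau^\star)$ that is not an atom of $W/B$ is an unsaturated continuity time. By Theorem 1, the normalized error at $\tau$ tends to $\mathbb E[B^2\mathbf 1\{W>\tau B\}]$. Let $\tau\uparrow\tau^\star$.

*Lower bound.* We may assume $\mathbb P(W>\tau^\star B)>0$. Then $Q$ exceeds $\nu\kappa$ somewhere. Since $Q$ increases strictly until it reaches its supremum, it follows that $\tau_d\to\tau^\star<\infty$. Part 1 of Theorem 1 and (17) now give
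$$\sup_{0\le\tau\le\infty}\|\xi(\tau)-\Gamma f(\tau)\|=o_P(\sqrt s).\tag{18}$$

The $s+1=o(n)$ columns of $\Gamma$ indexed by $S^\star\cup\{d+1\}$ have Gram matrix $I+o_P(1)$ in operator norm. Hence $\sup_\tau\|\mathbf X_{S^\star}^\top\xi-f_{S^\star}\|=o_P(\sqrt s)$.

Fix $\delta>0$ and consider the $i\in S^\star$ with $w_i>\tau^\star|\beta_i^\star|+3\delta$. Uniformly in time, all but $o_P(s)$ of them have correctly signed mass at most $e^{-\delta\Lambda}$. They therefore satisfy $\operatorname{sign}(\beta_i^\star)\beta_i\le e^{-\delta\Lambda}$. Summing their squared errors and letting $\delta\to0$ proves the lower bound.

*Threshold.* Put $\tau_{\max}=\operatorname{ess\,sup}W/B$, so that (4) reads $\nu^\star\kappa=Q(\tau_{\max})$. If $\nu>\nu^\star$, then $\tau^\star>\tau_{\max}$ and the upper bound is zero. If $\nu<\nu^\star$, then $\tau^\star<\tau_{\max}$ and the lower bound is positive.

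*Exhausted checkpoints.* Lemma 4 gives (18) with $f\equiv0$. The lower-bound argument then applies with $\tau^\star=0$. ∎

### C.2 Proof of Theorem 3

Apply the explicit solution to the source task. Its depths tend to $\omega$, and its capacity is $\omega^2/\chi$. Here $\mathbf X$, $\xi$ and $f$ refer to the pretraining phase.

In case 1, $\|f(\omega t)\|^2/s\to\omega^2Q_0(t)$. By part 4 of Theorem 1, the new capacity is $\omega^2(1/\chi-Q_0(t)/\nu_0)$.

By part 1 of Theorem 1 and Lemmas 1(a) and 2, $\|(\mathbf X^\top\xi-A^\top f)_{S^\star}\|=o_P(\sqrt s)$. So the empirical law of the downstream magnitudes and new depths converges in probability to that of $(B,\omega D_t)$. Substituting in (4) gives (6).

In case 2, the ball is reached at a time tending to $\omega t_s$, and (18) holds. Appendix B.6 shows that the checkpoint is exhausted, also when $t=\infty$. The limiting depths are $\omega D_{t_s}$. The last claim of Theorem 2 gives the bound.

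It remains to justify applying Theorem 2 to a random checkpoint. By monotonicity, (R3) and (R4) need only be checked for rational $h$. Every subsequence therefore has a further subsequence along which all hypotheses hold almost surely. Apply Theorem 2 conditionally on the source data along it, and conclude by dominated convergence. ∎

## D Proof of Theorem 4

### D.1 Achievability

Here $\chi=1$, and $U$ has the law of $B_0$. Take $t=\rho_0$, and put $q=\min(\rho_0B_0,1)\in[\rho_0,1]$ and $\nu_1=(1-\rho_0)(1+\gamma)$. Note that $D_t/B\le1-\rho_0$. Define the convex function
$$\varphi(q):=\frac{(1-q)^2+\gamma(1-\rho_0)^2}{\nu_1}+\frac{q^2+\gamma_0\rho_0^2}{\nu_0}.$$
Direct computation gives
$$\varphi(\rho_0)=1,\qquad \varphi(1)-1=(1-\rho_0)\Big(\frac{1+\rho_0}{\nu_0}-\frac1{1+\gamma}\Big).$$
Either hypothesis therefore gives $\mathbb E\varphi(q)\le1$. Since $\gamma>0$, this implies $Q_0(\rho_0)<\nu_0$. By (6), it also implies $\nu^\star(\rho_0)\le\nu_1$. Finally, $\nu>\nu_1$ is the condition $\rho_0+\rho>1$. ∎

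### D.2 Information-theoretic bound

Rounding the estimator to $\{0,\pm1\}^d$ leaves $o_P(s)$ wrong entries. W.h.p. this confines $\beta^\star$ to a list of $e^{o(s\Lambda)}$ vectors. The entropy of $\beta^\star$ is $(1+o(1))s\Lambda$. By Fano's inequality, its mutual information with the data is at least $(1-o(1))s\Lambda$.

The capacity of the Gaussian channel bounds this mutual information by
$$\frac N2\log\Big(1+\frac1{\gamma_0}\Big)+\frac n2\log\Big(1+\frac1\gamma\Big).$$
Hence $1\le\nu_0/\gamma_0+\nu/\gamma\le(\rho_0+\rho)(1+1/\gamma_{\min})$. ∎

### D.3 Reduction from single-task regression

Choose $0<\gamma'<\gamma_{\min}$ with $(1+\gamma')(\rho_0+\rho)<1$. Rescale all data so that features and labels have unit variance. Given
$$n'=\big\lceil n(1+\gamma')/(1+\gamma)\big\rceil$$
samples with noise parameter $\gamma'$, we simulate $n$ samples with parameter $\gamma$ as follows.

1. Multiply the labels by $\sqrt{n/n'}$.
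2. Append $n-n'$ fresh standard Gaussian rows with label zero.
3. Multiply the design and the label vector on the left by the same Haar orthogonal matrix.

Put $z=\mathbf X\beta^\star/\sqrt s$, and condition on $\beta^\star$. In both the genuine and the simulated dataset, the part of $\mathbf X$ orthogonal to $\beta^\star$ is standard Gaussian and independent of $(z,\mathbf y)$. In both, the law of $(z,\mathbf y)$ is rotation invariant. The two experiments thus have the same conditional law given
$$V:=\big(\|z\|^2,\ \langle z,\mathbf y\rangle,\ \|\mathbf y\|^2\big).$$
In each experiment, the law of $V$ does not depend on $\beta^\star$. In both, $\mathbb EV=n\bar V+O(1)$, where $\bar V=(1,(1+\gamma)^{-1/2},1)$.

We use the central limit theorem in total variation (Bhattacharya and Ranga Rao, 1976, §19). It states that normalized sums of i.i.d. square-integrable vectors converge in total variation to their Gaussian limit whenever some partial sum has a density.

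In the genuine experiment, $V$ is such a sum, because two of its terms already form a nondegenerate Wishart matrix. In the simulated experiment, $V$ is such a sum over $n'$ terms, rescaled coordinatewise by convergent positive factors, plus an independent $(\chi^2_{n-n'},0,0)$. Adding an independent, weakly convergent term preserves convergence in total variation to a nondegenerate Gaussian law. So in both experiments, $(V-n\bar V)/\sqrt n$ converges in total variation to a nondegenerate Gaussian on $\mathbb R^3$.

Simulate the source dataset in the same way from independent samples. The pair of statistics then has two mutually absolutely continuous Gaussian limits on $\mathbb R^6$, one for each experiment. Given this pair, the estimator has the same conditional failure probability in both experiments. Its overall failure probability tends to zero on genuine data, so it also tends to zero on simulated data.

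The simulation runs in polynomial time and uses
$$\big((1+\gamma')(\rho_0+\rho)+o(1)\big)\,2s\Lambda$$
samples. By the choice of $\gamma'$, this is at most $(2-\epsilon)s\log(d/s)$ for some $\epsilon>0$. ∎
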